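# Budget Recycling Composition: Paying Only for the Answers That Are Kept

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private computations often draw many noisy answers and discard most of them. We prove an advanced composition theorem in which the discarded answers are free. Suppose that a computation makes any number of calls to $\epsilon_0$-differentially private (DP) mechanisms and keeps $k$ answers, and that erasing discarded answers never changes what it keeps. Let $w\le k$ be the number of added answers that suffices to witness any change of outcome. If $w\epsilon_0\le1/4$, the unmodified computation is $(\epsilon,\delta)$-DP with
$$\epsilon=O\big(\epsilon_0\sqrt{kw\log(1/\delta)}+\epsilon_0w\log(1/\delta)+\epsilon_0^2kw\big),$$
and each term is necessary. Advanced composition, the sparse vector technique and private selection are cases with $w=1$. Unlike those results, the theorem does not require that answers be kept one decision at a time. It shows that solving a convex program with noisy constraints costs a factor $\sqrt d$ in the number of variables, however many constraints there are. We also determine the price of backtracking search of depth $k$. A budget of $(2+o(1))k\epsilon_0$ suffices, and no black-box algorithm making polynomially many calls does better, even with negligible $\delta>0$.

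## 1. Introduction

Differential privacy (DP) [3] protects individuals by randomizing each answer computed from their data. Every answer consumes part of a privacy budget, and composition theorems add up the total [4], [5]. A tight budget forces large noise, so an answer may turn out to be useless after it has been paid for.

Jiang, Du, Sharma and Yan [1] proposed to recycle that payment. Their Budget Recycling DP (BR-DP) framework pairs a DP kernel with a recycler, which may discard an out-of-bound answer and draw again. The privacy cost does not grow with the number of draws. Their analysis and its extension [2] concern one query and one loop, for which the output density has a closed form.

Most computations discard answers in more complicated ways. A multi-stage pipeline may accept an intermediate result, reach a dead end, and backtrack. An analyst may choose the best ensemble of $k$ models among many privately trained ones. A solver may read millions of noisy constraints, of which a few determine the solution.

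Existing tools for waiving charges [6]–[12] fall short on these tasks for two reasons. First, they are sequential: once an answer is reported as a success, it stays charged even if it is abandoned later. Second, they judge candidates one at a time. One can treat a whole path or ensemble as a single candidate and use private selection [7], but the number of calls may then be exponential in $k$.

This leaves two questions. When can the budget of a discarded answer be recycled? And do the answers that remain compose at the square-root rate of advanced composition? We show that it is enough for the discarded answers to be irrelevant, in the sense that erasing them would not have changed the outcome. The rate is then set by one combinatorial parameter.

Our contributions are the following.

1. We prove a composition theorem that charges only the kept answers (Theorem 1). It has explicit constants and requires no change to the computation.
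2. We show that the bound is tight up to a constant factor in all its parameters (Theorem 2).
3. We solve convex programs with $d$ variables and $m$ private constraint bounds, with violation proportional to $\sqrt d\log m$. The guarantee involves no diameter, width or Lipschitz constant (Theorem 3).
4. We obtain pure DP by skipping calls at random (Theorem 4). The resulting cost $2k\epsilon_0$ for search is optimal among efficient black-box algorithms, including the constant $2$ (Theorem 5).

## 2. Preliminaries of Differential Privacy

This section recalls the definitions and reviews earlier ways of accounting for discarded answers. Logarithms are natural, and $L=\log(1/\delta)$ throughout.

### 2.1 DP and Composition Accounting

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighboring datasets $X,X'$ and all events $E$,
$$\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta .$$
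It is $\epsilon$-DP if this holds with $\delta=0$.

Advanced composition [4] shows that $k$ adaptive $\epsilon_0$-DP calls, with $\epsilon_0\le1$, cost $O(\epsilon_0\sqrt{kL}+k\epsilon_0^2)$. Kairouz, Oh and Viswanath [5] found the optimal bound by reducing each call to randomized response. We use their reduction and the following consequence of it.

**Fact 1** ([5], [24]). If $\mathcal M$ is $(\epsilon_0,\delta_0)$-DP and $X,X'$ are neighbors, then $\mathcal M(X)$ and $\mathcal M(X')$ are within total variation distance $\delta_0$ of two respective distributions whose likelihood ratio lies in $[e^{-\epsilon_0},e^{\epsilon_0}]$.

### 2.2 Accounting for Discarded Answers

The sparse vector technique [6] charges only the threshold queries that come out positive, and Kaplan, Mansour and Stemmer [12] charge them per individual. Liu and Talwar [7] select the best of a random number of DP candidates at a constant multiple of the cost of one. Papernot and Steinke [8] extend this to Rényi DP. Cohen et al. [9] handle a sequence of tests and selections with one hidden probability of skipping calls.

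The closest earlier result is the target-charging technique of Cohen and Lyu [10]. It gives advanced composition over those calls in an adaptive sequence whose answers hit a declared target. Eliáš et al. [11] prove a success-charged composition lemma with adaptively chosen privacy parameters. Square-root rates are also known for one-shot top-$k$ selection [13] and for minimum spanning trees with perturbed weights [14]. In all these settings, the kept answers can be produced by a sequence of irrevocable decisions. We remove that requirement.

Several ideas come from outside DP. Our irrelevance condition is the stability condition for sample compression [15], and the case $w=1$ is closely related to violator spaces [16]. For decision trees, a square-root bound on the effect of biasing input bits goes back to O'Donnell and Servedio [19]. Our Lemma 1 is a variance lower bound in the spirit of Ginibre [20]. Lemma 2 combines the forcing argument of Paturi, Pudlák and Zane [17] with the random deletion method of Clarkson and Shor [18].

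## 3. General Recyclers

We first describe the model, then its outcomes, and then some examples.

### 3.1 Mechanism Overview

**Drawing Phase.** There are $N$ possible calls. Call $i$ returns an independent answer $Y_i\sim\mathcal M_i(X)$, where the kernel $\mathcal M_i$ is $\epsilon_i$-DP. The data are accessed only through calls, so any data-dependent acceptance test is part of a kernel.

**Recycling Phase.** A *table* is a set of pairs $(i,y)$ with at most one pair for each index $i$. Its *cost* is $\epsilon(S)=\sum_{(i,y)\in S}\epsilon_i$. A data-independent measurable rule $R$ maps each table $S$ to a subtable $R(S)\subseteq S$ of kept answers.

**Releasing Phase.** The mechanism releases $R(Y)$, or any function of it, where $Y$ is the full table of answers.

The number $N$ is finite but never enters our privacy bounds. An adaptive program is therefore modeled by listing every call it could make, and it evaluates only those it needs. Data-independent coins may be fixed in advance.

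**Definition 2.** The rule $R$ is a *recycler* if
$$R(S)\subseteq S'\subseteq S\quad\Longrightarrow\quad R(S')=R(S).\tag{1}$$
A table $B$ is an *outcome* if $R(B)=B$. Given $W>0$, a *blocker* of $B$ is a table $C$ on indices outside $B$ with $\epsilon(C)\le W$ and $R(B\cup C)\ne B$. The recycler has *overturn cost* $W$ if every table $S$ that contains an outcome $B$ and has $R(S)\ne B$ contains a blocker of $B$.

When all $\epsilon_i$ equal $\epsilon_0$, we write $W=w\epsilon_0$ and call $w$ the *width*.

Some condition such as (1) is needed. The median of $N$ Laplace-noised copies of a count is a single answer, yet it reveals the count as $N\to\infty$. It violates (1), because erasing discarded answers moves the median.

### 3.2 Outcomes of a Recycler

By (1), every value $R(S)$ is an outcome. The next proposition describes the tables that lead to a given one.

**Proposition 1.** *Let $R$ be a recycler with overturn cost $W$, and let $B$ be an outcome.*

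*(a) $R(S)=B$ if and only if $S$ contains $B$ and contains no blocker of $B$.*

*(b) Every $(i,y)\in B$ has $\epsilon_i\le W$.*

*Moreover, any recycler whose outcomes cost at most $K$ has overturn cost $K$.*

*Proof.* In (a), "only if" follows from (1), and "if" is the definition of overturn cost.

For (b), put $B'=R(B\setminus\{(i,y)\})$. By (a), $B$ contains a blocker of $B'$ and $B\setminus\{(i,y)\}$ does not. That blocker contains $(i,y)$.

For the last claim, let $B\subseteq S$ and $R(S)\ne B$, and take $C=R(S)\setminus B$. Then (1) gives $R(B\cup C)=R(S)\neq B$. ∎

### 3.3 Examples

In these examples the answer alphabets are finite and all budgets equal $\epsilon_0$.

**Sequential computations have width 1.** An analyst chooses calls adaptively, guesses each answer in advance, and stops after $k$ wrong guesses. Index the calls by their histories. On a table $S$, run the analyst, treat missing answers as correct guesses, and keep the answers that were guessed wrongly. The kept answers determine the transcript, and (1) holds. If the runs on an outcome $B$ and on $S\supseteq B$ differ, the first answer at which they differ is a blocker.

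This is the setting of the sparse vector technique. Guesses that are never correct give ordinary adaptive composition. The BR-DP loop guesses "recycle" and has $k=1$.

**Optimization and search have width at most $k$.** Fix any ordered list of tables, each with at most $k$ answers. Let $R(S)$ be the first one contained in $S$, or the empty table if there is none. Then (1) holds, and Proposition 1 gives $w\le k$. Ordering by an objective gives the best $k$ of $N$ answers under an arbitrary joint criterion. The case $k=1$ is private selection.

Next, let the tables be the solution paths of a search tree of depth $k$, where each kernel depends on the answers above it. Lexicographic order gives depth-first search with backtracking. Ordering by value, with fixed tie-breaking, gives any exact branch-and-bound method. Only the result of the search has to satisfy (1), so the search may prune and reorder its work freely.

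## 4. Privacy Leakage Analysis

This section states the main theorem and shows that it cannot be improved.

### 4.1 Leakage Accounting for Recyclers

**Theorem 1.** *Let $R$ be a recycler with overturn cost $W$. Let $K>0$ and $0<\delta<1$, and suppose that $\Pr[\epsilon(R(Y))>K]\le\delta'$ on every dataset. Then releasing $R(Y)$ is $(\epsilon,\delta+\delta')$-DP, where*
$$\epsilon=(A+L)(\cosh x-1)+\sinh x\,\sqrt{L^2+2AL},\qquad A=\frac{1.1K}{W},\quad x=3.3W.\tag{2}$$
*In particular, if $W\le1/4$, then*
$$\epsilon\le7\big(\sqrt{KWL}+WL+KW\big).\tag{3}$$

The proof is in Appendix A. Taking $K=k\epsilon_0$ and $W=w\epsilon_0$ gives the bound in the abstract.

Informally, a recycler leaks no more than $k/w$ sequential decisions of cost $w\epsilon_0$ each, although it need not decompose into such decisions. There is thus no evident martingale to analyze. We instead interpolate between the two datasets and show that the log-probability of each outcome is almost convex along the interpolation. The defect in convexity is controlled by the number of discarded answers that nearly complete a blocker. An erasure argument shows that there are rarely many of these.

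**Remark 1.** The proof treats one neighboring pair at a time, so the $\epsilon_i$ may depend on the pair. In particular, an individual pays nothing for calls that do not touch her record, even when their answers are kept.

**Corollary 1.** *Suppose that the kernels are $(\epsilon_i,\delta_0)$-DP, that all outcomes cost at most $K$, and that $R$ can be evaluated on every full table by reading at most $n$ answers. Then the release is $(\epsilon,\ \delta+(1+e^\epsilon)n\delta_0)$-DP, with $\epsilon$ as in (2).*

*Proof.* Replace each kernel by the pair of distributions from Fact 1. Coupling the answers as they are read shows that this changes each output law by at most $n\delta_0$ in total variation. Apply Theorem 1 to the replacements. ∎

This covers Gaussian kernels, with only a logarithmic dependence on $n$.

### 4.2 Tightness of the Accounting

**Theorem 2.** *There are absolute constants $c_*,\delta_*>0$ with the following property. Let $w$ divide $k$, put $K=k\epsilon_0$ and $W=w\epsilon_0$, and let $0<\delta\le\min\{\delta_*,W^2\}$. If every recycler of width $w$ that keeps at most $k$ answers of $\epsilon_0$-DP kernels is $(\epsilon,\delta)$-DP, then*
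$$\epsilon\ge c_*\big(\sqrt{KWL}+WL+KW\big).$$

The proof is in Appendix B. The width therefore determines where the worst-case cost lies between the square-root rate and the linear rate.

## 5. Utility in Convex Optimization

We now apply Theorem 1 to a computation of width 1 that is not presented as a sequence of decisions. Consider the program
$$\text{minimize } f(z)\quad\text{over } z\in\Omega,\qquad g_i(z)\le b_i(X)\quad(i=1,\dots,m).\tag{4}$$
The set $\Omega\subset\mathbb R^d$ is public, nonempty, compact and convex. The functions $f,g_i:\mathbb R^d\to\mathbb R$ are public and convex. One record may change *all* the bounds $b_i$, each by at most $\Delta$.

The mechanism perturbs the bounds and solves the program exactly. Set
$$\epsilon_0=\frac{\epsilon}{8\big(\sqrt{(d+1)L}+L\big)},\qquad \tau=\frac{\Delta}{\epsilon_0}\log\frac m\beta,\qquad Y_i=b_i(X)+\tau+\mathrm{Lap}(\Delta/\epsilon_0).$$
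Minimize $(s,f(z),z_1,\dots,z_d)$ lexicographically over $z\in\Omega$ and $s\ge0$, subject to $g_i(z)\le Y_i+s$ for all $i$. Release the minimizer and the tight constraints.

**Theorem 3.** *For $0<\epsilon\le1$ and $0<\delta\le1/e$, this mechanism is $(\epsilon,\delta)$-DP. If (4) is feasible, then with probability at least $1-\beta$ the value $f(z)$ is at most the optimum of (4), and*
$$g_i(z)\le b_i(X)+\frac{16\Delta\big(\sqrt{(d+1)L}+L\big)}{\epsilon}\log\frac m\beta\qquad\text{for all } i.$$

The proof is in Appendix C. Composing over all the noisy bounds would give $\sqrt m$ in place of $\sqrt d$. The usual volume analysis of the exponential mechanism gives $d$ times a logarithm of the size of the domain. For linear programs, Hsu et al. [21] obtain logarithmic dependence on $d$, but their violation grows with the square root of $\Delta$ times a width parameter of the program.

The factor $\sqrt d$ cannot be improved in general. The constraints $\pm z_j\le\pm q_j(X)$ encode $d$ counting queries $q_j$, to which the lower bound of [22] applies.

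**Remark 2.** Duality extends the result to private costs. Consider an $n\times n$ assignment problem with costs in $[0,1]$, each of sensitivity $\Delta$. Theorem 3 yields a perfect matching with excess cost $\tilde O(\Delta n^{3/2}/\epsilon)$, whereas releasing all the costs gives $\tilde O(\Delta n^2/\epsilon)$. The corresponding improvement for spanning trees [14] uses their greedy structure.

## 6. Subsampling for Recyclers

When $w=k$, the bound (3) is of order $k\epsilon_0L$. This section removes the factor $L$ by a small change to the computation, and shows that nothing more can be saved.

### 6.1 Pure DP by Skipping Calls

Draw a hidden number $p$ with density $\eta p^{\eta-1}$ on $(0,1)$. Skip each call independently with probability $1-p$, and apply $R$ to the remaining table. This device and the coupling below are due to Cohen et al. [9], who used them for sequences of tests and selections. Condition (1) is all that they need.

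**Theorem 4.** *If a recycler keeps at most $k$ answers of $\epsilon_0$-DP kernels, its subsampled version is $(2k+\eta)\epsilon_0$-DP. It has the same outcome as the original computation with probability at least $\eta/(\eta+k)$.*

*Proof.* Draw the table under $(X,p)$. Retain each pair $(i,y)$ independently with probability
$$e^{-\epsilon_0}\,\frac{d\mathcal M_i(X')}{d\mathcal M_i(X)}(y)\in[e^{-2\epsilon_0},1].$$
The result has the law of the table under $(X',pe^{-\epsilon_0})$. All kept answers are retained with probability at least $e^{-2k\epsilon_0}$, and then the outcome is unchanged by (1). Hence
$$\Pr\nolimits_{X',\,pe^{-\epsilon_0}}[E]\ge e^{-2k\epsilon_0}\Pr\nolimits_{X,\,p}[E].$$
Integrating over $p$ and changing variables costs a further factor $e^{-\eta\epsilon_0}$. Finally, the original kept answers all escape skipping with probability at least $\mathbb E\,p^k=\eta/(\eta+k)$. ∎

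### 6.2 Optimal Cost of Search

A *search problem of depth $k$* is a tree in which each node above depth $k$ has an $\epsilon_0$-DP kernel. The kernel returns either "reject" or a child of that node. Nodes at depth $k$ are solutions. A *black-box algorithm* may call the kernel at the root or at any node previously returned to it. It outputs a solution that it has received, or it fails. It may modify or randomize the search in any way.

**Theorem 5.** *Let $0<\gamma\le1$, $k\epsilon_0\le1$, $2\le n\le e^{\gamma k}/4$ and $0<\delta\le k\epsilon_0(4n)^{-4/\gamma}$. There are a finite family of search problems of depth $k$ and a dataset $X^*$ such that the following hold.*

*(a) On $X^*$, depth-first search with restarts solves each problem with $O(k^3)$ expected calls.*

*(b) A subsampled version makes $O(4^{1/\gamma}k^3L)$ calls, is $((2+\gamma)k\epsilon_0,\delta)$-DP, and succeeds on $X^*$ with probability at least $1/2$.*

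*(c) Suppose that a black-box algorithm makes at most $n$ calls and, for each problem in the family, is $(\epsilon,\delta)$-DP and succeeds on $X^*$ with probability at least $1/2$. Then $\epsilon\ge(2-\gamma)k\epsilon_0$.*

The proof is in Appendix D. Liu and Talwar [7] showed that a factor of 2 is needed for one selection. Theorem 5 shows that it is needed at every level of a search, and that the levels add linearly even under approximate DP. By contrast, following one path without searching costs only $O(\epsilon_0\sqrt{kL})$.

## 7. Limitations and Future Works

Condition (1) must be proved for the computation at hand. It fails when discarded answers steer the result, as they can in Bayesian optimization or in beam search with a fixed beam size. The constants in Theorem 1 are not optimized, and specialized accountants should give smaller ones for sequential computations. We report no experiments.

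Gaussian kernels are covered only through Corollary 1, and a direct Rényi or Gaussian DP version of Theorem 1 would be useful. Another open question is whether the exact worst-case privacy profile for given $k$ and $w$ has a simple description.

## 8. Conclusion

The budget of a discarded answer can be recycled whenever erasing such answers leaves the outcome unchanged. The $k$ answers that remain compose at the rate $\sqrt{kw}$, where $w$ is the width, and this rate is tight. The principle behind BR-DP thus extends from a single redraw loop to convex programming, joint selection and backtracking search.

## Appendix A. Proof of Theorem 1

### A.1 Reduction to biased bits

Fix neighbors $X,X'$. For $\epsilon_i>0$, define the probability distributions
$$Q_i^1=\frac{e^{\epsilon_i}\mathcal M_i(X)-\mathcal M_i(X')}{e^{\epsilon_i}-1},\qquad Q_i^0=\frac{e^{\epsilon_i}\mathcal M_i(X')-\mathcal M_i(X)}{e^{\epsilon_i}-1}.$$
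For $\epsilon_i=0$, let both equal $\mathcal M_i(X)$. For $t\in\mathbb R$, let $P_t$ be the law of independent bits $Z_i$ with
$$P_t(Z_i=1)=p_i=\frac{e^{t\epsilon_i}}{1+e^{t\epsilon_i}}.$$
Draw all $y_i^b\sim Q_i^b$ independently. The answers $y_i^{Z_i}$ have their law under $X$ when $t=1$, and their law under $X'$ when $t=-1$.

It suffices to prove the privacy inequality for each fixed choice of the $y_i^b$. Given a table of bits, apply $R$ to the corresponding answers and keep the bits at the kept indices. Subtables of the bit table correspond to subtables of the answer table, so this is again a recycler with overturn cost $W$. Its outcome determines the original outcome and has the same cost. We may therefore assume that the answers are the bits $Z_i$.

Let $\mathcal B$ be the set of outcomes of full tables that cost at most $K$. For $B\in\mathcal B$, let $D_B$ be the nonempty set of assignments to the indices outside $B$ that contain no blocker of $B$. By Proposition 1(a),
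$$h_B(t):=\log P_t(R(Z)=B)=\sum_{(i,b)\in B}\log P_t(Z_i=b)+\log P_t(D_B).\tag{5}$$

Write $z^i$ for $z$ with bit $i$ flipped. Let $q_i(z)=|z_i-p_i|$ be the probability of the opposite value of that bit. Call $i$ *critical* for $z\in D_B$ if $z^i\notin D_B$, and define
$$V_B(t)=\mathbb E_t\Big[\sum_{i\text{ critical for }Z}\epsilon_i\,q_i(Z)\ \Big|\ D_B\Big].$$
Here $i$ ranges over the indices outside $B$. Both $h_B$ and $V_B$ are smooth in $t$.

### A.2 The log-probability is almost convex

**Lemma 1.** *For all $B\in\mathcal B$ and $t\in\mathbb R$, we have $h_B''(t)\ge-WK/4-WV_B(t)$.*

*Proof.* Put $v_i=p_i(1-p_i)$. A kept index contributes $-\epsilon_i^2v_i$ to the second derivative of (5). By Proposition 1(b), these contributions sum to at least $-WK/4$.

Now work on the remaining indices. Write $D=D_B$, $P=P_t$ and $F=\sum_i\epsilon_iZ_i$. Since $P_t(z)$ is proportional to $e^{tF(z)}$,
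$$(\log P_t(D))''=\operatorname{Var}(F\mid D)-\operatorname{Var}F,\qquad\operatorname{Var}F=\sum_i\epsilon_i^2v_i.$$
Let $f_i(z)=\mathbf 1_D(z)\mathbf 1_D(z^i)$, which does not depend on $z_i$, and set
$$G=\sum_i\epsilon_i(Z_i-p_i)f_i(Z).$$
Then $G$ vanishes outside $D$, $\mathbb EG=0$, and $\mathbb E[FG]=\sum_i\epsilon_i^2v_i\,\mathbb Ef_i$. With $\mu=\mathbb E[F\mid D]$, expanding $\mathbb E[(F-\mu-G)^2\mathbf 1_D]\ge0$ gives
$$P(D)\operatorname{Var}(F\mid D)\ge2\,\mathbb E[FG]-\mathbb EG^2=\sum_i\epsilon_i^2v_i\,\mathbb Ef_i-\sum_{i\ne j}\epsilon_i\epsilon_jc_{ij},\tag{6}$$
where $c_{ij}=\mathbb E[(Z_i-p_i)(Z_j-p_j)f_if_j]$.

For $u\notin D$, let $J(u)=\{i:u^i\in D\}$. We use the identity $P(u)q_i(u)=P(u^i)q_i(u^i)$. Since $v_i=q_i(u)q_i(u^i)$, it gives
$$v_i\big(P(D)-\mathbb Ef_i\big)=\sum_{u\notin D:\ i\in J(u)}P(u)\,q_i(u)^2.\tag{7}$$

To bound $c_{ij}$, fix all bits other than $i$ and $j$, which leaves a square of four points. If all four lie in $D$, the square contributes zero by independence. If at most two lie in $D$, then $f_if_j$ vanishes on the square. If exactly one point $u$ lies outside $D$, only the opposite corner contributes, and its contribution has absolute value $P(u)q_i(u)q_j(u)$. Therefore
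$$|c_{ij}|\le\sum_{u\notin D:\ i,j\in J(u)}P(u)\,q_i(u)q_j(u).\tag{8}$$

Combining (6), (7) and (8) yields
$$P(D)\big(\operatorname{Var}F-\operatorname{Var}(F\mid D)\big)\le\sum_{u\notin D}P(u)\Big(\sum_{i\in J(u)}\epsilon_iq_i(u)\Big)^2.$$
Each $u\notin D$ contains a blocker, and a flip that moves $u$ into $D$ must destroy that blocker. Hence $\sum_{i\in J(u)}\epsilon_i\le W$. The right side is thus at most
$$W\sum_{u\notin D}\sum_{i\in J(u)}\epsilon_iP(u)q_i(u)=W\sum_{z\in D}\ \sum_{i\text{ critical for }z}\epsilon_iP(z)q_i(z)=W\,P(D)\,V_B(t).\qquad∎$$

### A.3 Critical answers are rare

**Lemma 2.** *For every $t\in\mathbb R$,*
$$\sum_{B\in\mathcal B}\exp\Big(h_B(t)+\frac{V_B(t)}{eW}\Big)\le e^{K/W}.$$

*Proof.* Draw $Z\sim P_t$. Let each index $i$ survive independently with probability $e^{-\epsilon_i/W}$, and let $\tilde Z$ be the table of surviving bits. We show that
$$\Pr[R(\tilde Z)=B]\ge e^{-K/W}\exp\Big(h_B(t)+\frac{V_B(t)}{eW}\Big).\tag{9}$$
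The lemma follows by summing over $B$.

Fix $B$ and write $D=D_B$. Let $U$ be the set of surviving indices outside $B$, and let $D_U$ be the projection of $D$ onto $U$. No member of $D_U$ contains a blocker. By Proposition 1(a),
$$\Pr[R(\tilde Z)=B]\ge e^{-K/W}\prod_{(i,b)\in B}P_t(Z_i=b)\cdot\mathbb E_U\,P_t(D_U).\tag{10}$$

Fix $U$ and $\xi\in D_U$. Call an erased index $i$ outside $B$ *forced* if $\xi\cup\{(i,b)\}$ contains a blocker for some bit $b$. Every extension $z\in D$ of $\xi$ then has $z_i=1-b$. Consequently
$$\varphi_U(\xi)=\sum_{i\text{ forced}}q_i(z)$$
does not depend on the extension, and
$$P_t(D\mid Z_U=\xi)\le\prod_{i\text{ forced}}(1-q_i(z))\le e^{-\varphi_U(\xi)}.$$
Multiplying by $P_t(Z_U=\xi)e^{\varphi_U(\xi)}$ and summing over $\xi\in D_U$ gives
$$P_t(D_U)\ge P_t(D)\ \mathbb E_t\big[e^{\varphi_U(Z_U)}\mid D\big].\tag{11}$$

Suppose that $i$ is critical for $z\in D$. Then $z^i$ contains a blocker $C$, and $C$ uses index $i$. The index $i$ is forced whenever it is erased and the other indices of $C$ survive. This has probability
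$$(e^{\epsilon_i/W}-1)\,e^{-\epsilon(C)/W}\ge\frac{\epsilon_i}{eW}.$$
Hence $\mathbb E_U\mathbb E_t[\varphi_U(Z_U)\mid D]\ge V_B(t)/(eW)$. Averaging (11) over $U$, applying Jensen's inequality and substituting in (10) proves (9). ∎

### A.4 From the two lemmas to the privacy bound

Define
$$g_B=h_B+\frac{V_B}{eW}-\frac KW,\qquad\kappa=\sqrt e\,W,\qquad A_0=\Big(1+\frac1{4e}\Big)\frac KW.$$
For every $t$, we have $\sum_Be^{h_B(t)}\le1$, and Lemma 2 gives $\sum_Be^{g_B(t)}\le1$. Substituting $V_B=eW(g_B-h_B)+eK$ in Lemma 1 gives
$$h_B''-\kappa^2h_B\ge-\kappa^2(g_B+A_0).\tag{12}$$

Fix $T>1$. On $[-1,T]$, let $H$ solve (12) with equality and with the same boundary values as $h_B$. The difference satisfies $(h_B-H)''\ge\kappa^2(h_B-H)$, so it has no positive interior maximum. Thus $h_B\le H$. The Green's function representation of $H(1)$ gives
$$h_B(1)\le a\,h_B(-1)+b\,h_B(T)+\int_{-1}^T\Gamma(t)\big(g_B(t)+A_0\big)\,dt.\tag{13}$$
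Here $\Gamma\ge0$ does not depend on $B$. With $x_0=2\kappa$ and $s=\kappa(T-1)$, the boundary weights are
$$a=\frac{\sinh s}{\sinh(x_0+s)},\qquad b=\frac{\sinh x_0}{\sinh(x_0+s)}.$$
Applying the same representation to the constant solution $1$ shows that $a+b+\int\Gamma=1$.

Let $\ell_B=h_B(1)-h_B(-1)$ be the privacy loss. Rearranging (13),
$$h_B(1)+\frac a{1-a}\,\ell_B\le\frac{b\,h_B(T)+\int\Gamma g_B}{1-a}+\frac{1-a-b}{1-a}A_0.$$
The first term on the right is a convex combination of $h_B(T)$ and the values $g_B(t)$. Exponentiate, apply Jensen's inequality and sum over $B$:
$$\sum_{B\in\mathcal B}P_1(R(Z)=B)\exp\Big(\frac a{1-a}\ell_B\Big)\le\exp\Big(\frac{1-a-b}{1-a}A_0\Big).$$
By Markov's inequality, the outcomes in $\mathcal B$ with $\ell_B>\epsilon'$ have total $P_1$-probability at most $\delta$, where
$$\epsilon'=\frac{1-a-b}aA_0+\frac{1-a}aL=(A_0+L)(\cosh x_0-1)+\sinh x_0\Big(A_0\tanh\frac s2+L\coth s\Big).$$
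Choose $T$ so that $\tanh(s/2)=\sqrt{L/(L+2A_0)}$. The last bracket then equals $\sqrt{L^2+2A_0L}$. Since $x_0\le3.3W$ and $A_0\le1.1K/W$, the value $\epsilon'$ is at most the $\epsilon$ of (2).

It follows that, for every set $E$ of outcomes,
$$P_1(R(Z)\in E)\le e^\epsilon P_{-1}(R(Z)\in E)+\delta+P_1\big(\epsilon(R(Z))>K\big).$$
Averaging over the $y_i^b$ proves the privacy claim.

If $W\le1/4$, then $\sinh x\le3.7W$ and $\cosh x-1\le5.8W^2$. Hence
$$\epsilon\le6.4KW+5.2WL+5.5\sqrt{KWL},$$
which implies (3). ∎

## Appendix B. Proof of Theorem 2

Let every kernel return $1$ with probability $p\le1/2$ on $X$, with probability $pe^{-\epsilon_0}$ on all other datasets, and return $0$ otherwise. These kernels are $\epsilon_0$-DP.

Split the calls into consecutive blocks of size $w$. A block is *complete* in a table if all its answers are present and equal to $1$. Keep the first $c=k/w$ complete blocks, or all of them if there are fewer. This rule satisfies (1). If $S$ contains an outcome $B$ and $R(S)\ne B$, then $R(S)$ contains a block outside $B$, and that block is a blocker. So the width is $w$.

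Let $G$ have the Gamma distribution with shape $c$ and rate $1$. Let $N\to\infty$ and then $p\to0$. The position of the $c$-th complete block, multiplied by $p^w$, converges in law to $G$ on $X$ and to $e^WG$ on a neighbor $X'$. Choose $y$ with $\Pr[G>y]=\sqrt\delta$. Passing to the limit in the privacy inequality gives
$$\sqrt\delta\le e^\epsilon\Pr[G>e^Wy]+\delta.$$
A change of variables in the Gamma density shows that
$$\Pr[G>e^Wy]=\mathbb E\big[e^{cW-(e^W-1)G}\mathbf 1_{G>y}\big]\le e^{cW-(e^W-1)y}\sqrt\delta.$$
Using $\sqrt\delta\le\min\{1/2,W\}$, we obtain
$$\epsilon\ge(e^W-1)y-cW+\log(1-\sqrt\delta)\ge W(y-c-2)+\frac{yW^2}2.$$

There are absolute constants $a_1,a_2>0$ such that $\Pr[G\ge c+s]\ge a_1e^{-a_2\min\{s,\,s^2/c\}}$ for all $c\ge1$ and $s\ge0$ [23]. For small enough $\delta_*$, this gives $y-c-2\ge a_3(\sqrt{cL}+L)$ with an absolute $a_3>0$. Since $cW=K$, the theorem follows. ∎

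## Appendix C. Proofs for Convex Optimization

**Proof of Theorem 3.** For a table $S$ of bounds, let $o(S)=(s,z)$ be the lexicographic minimizer under the constraints in $S$. It exists by compactness and is unique. Let $R(S)$ be the set of constraints that are tight at $o(S)$.

Suppose that $R(S)\subseteq S'\subseteq S$ and that $o(S')\ne o(S)$. Then $o(S')$ is lexicographically better than $o(S)$. By convexity, so is every interior point of the segment between them. Points of this segment close to $o(S)$ satisfy all of $S$, because the constraints in $S\setminus S'$ are strictly slack at $o(S)$. This contradicts the optimality of $o(S)$. Hence $o(S')=o(S)$, which proves (1) and shows that $o(S)$ is a function of $R(S)$.

Next let $B\subseteq S$ be an outcome. If every constraint in $S\setminus B$ is strictly slack at $o(B)$, then $R(S)=B$. Otherwise some pair $(i,y)\in S\setminus B$ is tight or violated at $o(B)$. If $R(B\cup\{(i,y)\})$ were $B$, that table would have minimizer $o(B)$ with $(i,y)$ strictly slack, a contradiction. So this single pair is a blocker, and the width is 1.

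If $d+2$ constraints are tight at one point, their bounds lie in the image of a locally Lipschitz map $(s,z)\mapsto(g_i(z)-s)_i$ from $\mathbb R^{d+1}$ to $\mathbb R^{d+2}$. That image has Lebesgue measure zero. Almost surely, therefore, at most $d+1$ answers are kept. Apply (3) with $K=(d+1)\epsilon_0$, $W=\epsilon_0$ and $\delta'=0$. The privacy parameter is at most $7\epsilon/8+7\epsilon^2/64\le\epsilon$.

With probability at least $1-\beta$, we have $b_i(X)\le Y_i\le b_i(X)+2\tau$ for all $i$. The optimum of (4) is then feasible with $s=0$. So the minimizer has $s=0$ and an objective value that is no larger, and it satisfies $g_i(z)\le b_i(X)+2\tau$. ∎

**Proof of Remark 2.** Apply the mechanism to the dual program, which maximizes $\sum_iu_i+\sum_jv_j$ subject to $u_i+v_j\le c_{ij}(X)$. Take $\Omega=[-C,C]^{2n}$ with $C=1+2\tau$.

On the event above, the noisy costs lie in $[0,C]$. The dual for these costs has an optimum in $\Omega$: every row and column of an optimum has a tight edge, so normalizing $\max_jv_j=0$ gives $u_i\in[0,C]$ and $v_j\in[-C,0]$. By complementary slackness, the released tight edges contain a perfect matching, and every such matching is optimal for the noisy costs. Its true excess cost is at most $2n\tau$. ∎

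## Appendix D. Proof of Theorem 5

**Construction.** Put
$$\lambda=\frac{\log(4n)}\gamma,\qquad r=\Big\lceil\frac\lambda{k\epsilon_0}\Big\rceil,\qquad\theta=r\epsilon_0,\qquad b=\lceil4e^\theta\rceil,\qquad c=\frac{e^\theta}b.$$
Then $2<\lambda\le k$ and $\lambda\le k\theta\le\lambda+1$. Hence $\theta\le2$, $b\le30$ and $c\le1/4$.

A dataset consists of $r$ bits. Let $u$ be $\epsilon_0$ times the number of ones. Let $X^0$ be the all-zero dataset and $X^*$ the all-one dataset. Each node is *genuine* or a *decoy*, and the root is genuine. A call returns children with the following probabilities, and rejects otherwise.

| Node called | Genuine child | Decoy child |
|---|---|---|
| genuine | $ce^{u-2\theta}$ | $c(1-e^{-2\theta})e^{-u}$ |
| decoy | $0$ | $ce^{-u}$ |

Decoy children at depth $k$ are replaced by rejections. Each child receives a uniform serial number in $\{1,\dots,M\}$. It is displayed as the label $\pi(\text{type},\text{serial})$, where $\pi$ is a bijection onto $\{1,\dots,2M\}$. The family has one problem for each $\pi$, and $M$ is large.

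Between neighbors, the probability of each child changes by a factor of at most $e^{\epsilon_0}$. These probabilities sum to at most $1/2$, so the rejection probability also changes by a factor of at most $e^{\epsilon_0}$. The kernels are therefore $\epsilon_0$-DP.

**Part (a).** Make $b$ calls at each node. On $X^*$ we have $u=\theta$, so a genuine node has $\mathrm{Binomial}(b,1/b)$ genuine children. The number of solutions has mean $1$ and second moment at most $k+1$. A solution thus exists with probability at least $1/(k+1)$.

Every node has at most one decoy child in expectation. The expected number of nodes at depth $j$ is therefore at most $j+1$, and one traversal makes $O(k^2)$ expected calls. By Wald's identity, restarting until success takes $O(k^3)$ expected calls.

**Part (b).** Skip calls as in Theorem 4, with $\eta=\gamma k$. In addition, mark each possible call independently with probability $1/n_1$, and halt with failure on reaching a marked call. Restarts are further calls at the root, and we give the root $n_2=\lceil n_1\log(25/\delta)\rceil$ calls.

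For fixed marks, the outcome is determined by the first path, in depth-first order, that leads to a solution or to a marked call. This is a recycler of the second kind in Section 3.3, so it is $(2+\gamma)k\epsilon_0$-DP. Stopping after $n_2$ attempted calls changes its output with probability at most $\delta/25$. Since $1+e^3<25$, the stopped algorithm is $((2+\gamma)k\epsilon_0,\delta)$-DP.

With probability $3/4$, we have $p^k\ge4^{-1/\gamma}$. Each traversal on $X^*$ then succeeds with probability at least $4^{-1/\gamma}/(k+1)$, and skipping only shrinks the tree. Without marks or stopping, a solution would be found within $O(4^{1/\gamma}k^3)$ expected attempts. Take $n_1$ to be twenty times this bound. The success probability is then at least $3/4-1/20-1/25>1/2$.

**Part (c).** Choose $\pi$ uniformly at random and run the algorithm on $X^0$. Before the last level, each call returns a child with probability $c$, whatever the type of the node. We may generate the types by giving each child an independent coin that is *clean* with probability $e^{-2\theta}$. A node is genuine exactly when all the coins on its path are clean.

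Consider a second experiment in which the labels are distinct and uniformly random, and all calls at the last level are reported as rejections. The two experiments can be coupled to agree until a serial number repeats or a solution appears. In the second experiment, the algorithm's calls are independent of the coins. A union bound shows that the success probability on $X^0$ is at most
$$nc\,e^{-2k\theta}+\frac{n^2}M\le ne^{-2k\theta}$$
for large enough $M$.

The datasets $X^0$ and $X^*$ are at distance $r$. Apply the privacy inequality $r$ times for each $\pi$, and average:
$$\tfrac12\le e^{r\epsilon}\big(ne^{-2k\theta}+r\delta\big).$$
By the assumption on $\delta$ and because $\lambda>2$,
$$r\delta\le(\lambda+1)e^{-4\lambda}\le e^{-2\lambda-2}\le e^{-2k\theta}.$$
Thus $1\le4n\,e^{r\epsilon-2kr\epsilon_0}$, and
$$\epsilon\ge2k\epsilon_0-\frac{\log(4n)}r\ge(2-\gamma)k\epsilon_0.\qquad∎$$
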